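# Hartree Theory for Large-N Models of Many Interacting Matrices – A Verdict on Free Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelhardt and Levit approximated interacting large-$N$ matrix models by free random matrices, and asked whether this becomes exact when each matrix has many partners. Here a variational space which does become exact is identified. Consider a polynomial interaction of degree $k$ in which any two sites share at most a fraction $\varepsilon$ of the coupling per site. Independent matrices, with no unitary invariance imposed, give the free energy per degree of freedom up to $O(\varepsilon^{1/(k+1)})$, *uniformly in $N$*. The same holds for quantum ground state energies. Neither convexity nor weak coupling is needed. The one assumption is a uniform bound on single-matrix moments of order $2k-2$, which is automatic for bounded matrices.

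Under this assumption the large-$N$ and large-$D$ limits commute for $D$ identically coupled matrices. For bounded classical matrices, the free approximation to the free energy is exact at large $D$ precisely when a one-matrix problem gains nothing by breaking $U(N)$. The strictly stable $O(D)$-invariant single-trace quartic model is solved at large $N$ and $D$, outside a bounded window of couplings. It has a region in which the free approximation is exact, and a phase with an anticommuting condensate in which it fails.

## I. INTRODUCTION

The large-$N$ limit of gauge theories, Ref. [1], is expected to be governed by a master field. Free probability, Ref. [2], supplies a language for such a field, cf. Ref. [3], but does not say how to find it when several matrices interact. Engelhardt and Levit, Ref. [4], proposed to minimize the free energy over ensembles in which the relative orientations of the matrices are Haar distributed. Among their tests were actions of the kind produced by Eguchi–Kawai reduction, Ref. [5], in $D$ dimensions,

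$$S_D=\sum_{i=1}^D V(M_i)+\frac1{D-1}\sum_{i\ne j}K(M_i,M_j),\tag{1}$$

with Boltzmann weight $e^{-N^2S_D}$. In two such models the Monte Carlo data approached the free approximation as $D$ grew. They doubted that this is general, because the energy and the entropy of angular correlations are both of order $N^2D$. Two questions remain. Which trial states give the exact answer at large $D$? And when are free matrices enough?

At fixed $N$, the first question is answered by ordinary mean field theory. For the master field, however, $N$ tends to infinity first, and each site then has far more degrees of freedom than neighbors. In the $1/D$ expansion of Yang–Mills integrals, Ref. [6], the symmetry of the saddle point and the interchange of the limits are assumptions, as is made explicit in Ref. [7]. The large-$D$ limit of Ref. [8] is diagrammatic. Rigorous large-$N$ results mostly concern weak or convex interactions and special models, cf. Ref. [9].

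There is also a quantitative theory of the mean field approximation, Refs. [10], [11], [12]. For general interactions, the bounds of Refs. [11] and [12] grow with the entropy or the Hilbert space dimension of a site. Here that entropy is of order $N^2$. The methods of Refs. [13] and [14] apply to bilinear and to convex actions respectively. The dimension-free de Finetti estimate of Ref. [15] is in Hilbert–Schmidt norm and does not control general bounded observables. A typical obstacle is the word $\frac1N\mathrm{Tr}\,XYXY$. It is not convex, and as a bilinear form in $X\otimes X$ and $Y\otimes Y$ it has norm $N$.

This paper shows that Hartree theory is nevertheless accurate uniformly in $N$, for every polynomial interaction with many partners per site and bounded single-matrix moments. The proof rests on a property of polynomials: they can be estimated without bias from copies of the matrices which are so noisy that observing them costs little entropy. Two ingredients are known, namely the pinning argument of Ref. [16], as used in Ref. [11], and conditioning on Gaussian observations, Ref. [13]. The new step is to apply Talagrand's transport inequality, Ref. [17], to the *noise*. No concentration property of the matrices themselves is then needed.

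The general results are developed in Section II, which ends with the criterion for the free approximation. Section III contains examples, among them a quartic model which confirms the doubt expressed in Ref. [4].

## II. VARIATIONAL METHOD WITH INDEPENDENT MATRICES

### A. The Variational Principle

Write $\mathrm{tr}=\mathrm{Tr}/N$ and $\|Z\|_p=(\mathrm{tr}|Z|^p)^{1/p}$. The mean of $F$ under a law $P$ is $P(F)$, relative entropy is $H(\cdot|\cdot)$, and mutual information is $I$.

There are $D\ge2$ sites. Site $i$ carries an $r$-tuple $x_i$ of hermitian $N\times N$ matrices. Fix $k\ge2$. A *term* is a function $w=\mathrm{Re}\,\Lambda(Y_1,\dots,Y_l)$ with $l\le k$. Here each $Y_a$ is one of the matrices of the model, repetitions being allowed, and $\Lambda$ is a multilinear form on complex matrices with

$$|\Lambda(Z_1,\dots,Z_l)|\le\|Z_a\|_2\prod_{b\ne a}\|Z_b\|_{2k-2}\qquad\text{for every }a.\tag{2}$$

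By Hölder's inequality, any product of normalized traces of words, of total degree at most $k$, gives a term. The action is

$$S=\sum_iV_i(x_i)+W,\qquad W=\sum_\alpha J_\alpha w_\alpha ,\tag{3}$$

with real $J_\alpha$. Let $e_\alpha$ be the set of sites occurring in $w_\alpha$. The interaction is *of type* $(J,\varepsilon)$ if

$$\sum_\alpha|J_\alpha|\le JD,\qquad\sum_{\alpha:\ i,j\in e_\alpha}|J_\alpha|\le\varepsilon J\quad\text{for all }i\ne j.\tag{4}$$

In the classical case, define $f$ by $e^{-N^2Df}=\int e^{-N^2S}\prod_i\nu_i(dx_i)$. The measures $\nu_i$ are arbitrary, provided $e^{-N^2V_i}\nu_i$ is finite and nonzero. In the quantum case, $N^2Df$ is the ground state energy of $-\Delta/(2N^2)+N^2S$. There $\Delta$ refers to the norm $\|\cdot\|_2$, and the $V_i$ are bounded below. In both cases

$$Df=\min_P\{\mathcal C(P)+P(W)\},\tag{5}$$

where the cost $\mathcal C$ is, respectively,

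$$\frac1{N^2}H\Big(P\,\Big|\bigotimes_ie^{-N^2V_i}\nu_i\Big)\qquad\text{or}\qquad\frac1{2N^4}\int|\nabla\sqrt P|^2+\sum_iP(V_i).\tag{6}$$

The minimizer $P_*$ is assumed to exist. It is the Gibbs measure or the squared ground state. The moment assumption on a law $P$ reads

$$P(\mathrm{tr}\,Y^{2k-2})\le R^{2k-2}\quad\text{for every matrix }Y\text{ of the model},\tag{7}$$

with $R\ge1$. Define $f^{\rm H}$ by taking the infimum in (5) over product laws with finite moments of order $2k-2$.

**Theorem 1.** *Let $W$ be of type $(J,\varepsilon)$ with $0<\varepsilon\le1$, and let $P_*$ satisfy (7). Then, in the classical and in the quantum case, for all $N$ and $D$,*

$$0\le f^{\rm H}-f\le C_{k,r}\,(1+JR^k)\,\varepsilon^{1/(k+1)}.\tag{8}$$

This follows from a statement about arbitrary laws, on taking $P=P_*$ and $\sigma=\varepsilon^{-1/(2k+2)}$.

**Theorem 2.** *Let $P$ satisfy (7) and have finite cost, and let $\sigma\ge1$. There is a random product law $\pi=\bigotimes_i\pi_i$ such that $\mathbb E\pi_i$ is the $i$-th marginal of $P$,*

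$$\mathbb E\,\mathcal C(\pi)\le\mathcal C(P)+3rkD/\sigma^2,\tag{9}$$

*and, for all $J,\varepsilon>0$ and every $W$ of type $(J,\varepsilon)$,*

$$|\mathbb E\,\pi(W)-P(W)|\le C_{k,r}\,JR^k\sigma^{k-1}\sqrt\varepsilon\;D.\tag{10}$$

The next three subsections prove Theorem 2. Throughout, $x$ has law $P$.

### B. Noisy Observations

An *observation* of site $i$ is the family of $rk$ complex matrices

$$\theta_{Y,a}=Y+\sigma R\,G_{Y,a},\qquad Y\in x_i,\quad a=1,\dots,k.\tag{11}$$

The $G_{Y,a}$ are independent of each other and of $x$, with density proportional to $e^{-N^2\|G\|_2^2}$. Each new observation uses new noise. Put $B=rkN^2/\sigma^2$.

Given $x$, the relative entropy of (11) with respect to pure noise is $kN^2\sum_{Y\in x_i}\|Y\|_2^2/(\sigma R)^2$. By (7), its mean is at most $B$. Hence a new observation $\theta_i$ satisfies

$$I(x;\theta_i\mid\text{any earlier observations})\le B.\tag{12}$$

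**Lemma 1.** *Let $Q$ be the conditional law, given earlier observations, of the variables on a set of sites containing $i$. Conditioning $Q$ on a new observation of site $i$ raises its mean cost by at most $B/N^2$.*

*Proof.* Classically, the mean increase of relative entropy is the mutual information, and (12) applies.

In the quantum case, the mean of each $V_j$ is unchanged. Let $L(\theta|x)$ be the density of the observation. The mean kinetic integral after conditioning is

$$\iint|\nabla_x\sqrt{QL}|^2\,dx\,d\theta=\int|\nabla\sqrt Q|^2+\frac14\,\mathbb E|\nabla_x\ln L|^2 .$$

The cross term vanishes because $\int L\,d\theta=1$. Each matrix in (11) contributes $N^2(G+G^*)/(\sigma R)$ to $\nabla_x\ln L$, with mean square $2N^4/(\sigma R)^2$. So the cost rises by $rk/(4\sigma^2R^2)$. ∎

Both costs are convex and additive on product laws. Neither increases when a law is replaced by the product of its marginals. For entropy this is subadditivity. For the kinetic energy it is the Cauchy–Schwarz inequality $|\nabla_i\sqrt{Q_i}|^2\le\int|\nabla_i\sqrt Q|^2\prod_{j\neq i}dx_j$.

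### C. Removal of Correlations

Choose $t$ uniformly in $[\frac13,\frac23]$. Given $t$, choose independent integers $n_j\ge0$ with $\Pr(n_j=l)=(1-t)t^l$, so that $\mathbb En_j\le2$. Observe each site $j$ exactly $n_j$ times. Call the result $\mathcal O_n$, and put $\mathcal O=(n,\mathcal O_n)$. Then make one further observation $\theta_i$ of every site.

For a set of sites $e$, let

$$T(e)=\mathbb E\,H\Big(\mathrm{Law}(\theta_e|\mathcal O)\,\Big|\bigotimes_{i\in e}\mathrm{Law}(\theta_i|\mathcal O)\Big).$$

**Lemma 2.** *If $W$ is of type $(J,\varepsilon)$, then*

$$\sum_\alpha|J_\alpha|\,T(e_\alpha)\le3^{k-1}\varepsilon JDB.\tag{13}$$

*Proof.* For fixed $n$, put $\phi_i(n)=I(\theta_i;\mathcal O_n)$ and $\iota_{ij}(n)=I(\theta_i;\theta_j|\mathcal O_n)$. The function $\phi_i$ is increasing, and it lies in $[0,B]$ by (12) and data processing. By the chain rule, raising $n_j$ by one raises $\phi_i$ by $\iota_{ij}(n)$ when $j\ne i$.

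If $\phi$ is a bounded increasing function of one geometric variable, with increments $\delta\phi(l)=\phi(l+1)-\phi(l)$, then

$$\frac d{dt}\mathbb E_t\phi=\sum_{l\ge0}(l+1)t^l\,\delta\phi(l)\ge\mathbb E_t\,\delta\phi .$$

Apply this in each variable and integrate over $t$. The result is $\sum_{j\ne i}\mathbb E\iota_{ij}\le3B$.

For $e=\{i_1,i_2,\dots\}$, the chain rule gives

$$T(e)=\sum_{b<a}\mathbb E\,\iota_{i_ai_b}\big(n+\mathbf 1_{\{i_1,\dots,i_{b-1}\}}\big).$$

Raising one coordinate of $n$ multiplies its probability, given $t$, by $t\ge\frac13$. At most $k-2$ coordinates are raised. Hence $T(e)\le3^{k-2}\sum_{\{i,j\}\subset e}\mathbb E\iota_{ij}$. Now sum over $\alpha$ and use (4). ∎

### D. The Trial State and its Energy

Define

$$\pi_i=\mathrm{Law}(x_i\mid\mathcal O,\theta_i).$$

Its mean is the $i$-th marginal of $P$. The product $\pi$ arises in three steps: condition on $\mathcal O$, pass to the product of the marginals, and condition each factor on its own $\theta_i$. On average this involves at most $3D$ observations. Lemma 1 therefore gives (9).

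**Lemma 3.** *Every term $w$, with site set $e$, satisfies*

$$|\mathbb E\,\pi(w)-P(w)|\le(2\sqrt k\,\sigma R)^k\sqrt{T(e)}\,/N.\tag{14}$$

*Proof.* Put $\widehat w(\theta)=\mathrm{Re}\,\Lambda(\theta_{Y_1,1},\dots,\theta_{Y_l,l})$. Different arguments of $\Lambda$ contain independent centered noises. Therefore $\mathbb E\widehat w(\theta)=P(w)$.

Given $(\mathcal O,\theta)$, draw $x'$ from $\pi$. Define the residuals $G'$ by $\theta_{Y,a}=Y'+\sigma RG'_{Y,a}$. The aim is to show that $G'$ is close to noise which is independent of $x'$.

Let $\mathsf Q$ be the law of $(\mathcal O,\theta_e,x'_e)$. Define $\mathsf Q_0$ in the same way, except that the $\theta_i$ are drawn independently from their conditional laws given $\mathcal O$. The rule for drawing $x'$ is common to both, so $H(\mathsf Q|\mathsf Q_0)=T(e)$.

Under $\mathsf Q_0$, given $\mathcal O$, the pairs $(x_i',\theta_i)$ are independent, and each has the conditional law of $(x_i,\theta_i)$. Thus, under $\mathsf Q_0$, the residuals on $e$ are independent of $x'_e$ and have the Gaussian law $\gamma$ of the noise. Data processing and the chain rule now give, under $\mathsf Q$,

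$$\mathbb E\,H\big(\mathrm{Law}(G'|x'_e)\,\big|\,\gamma\big)\le T(e).$$

Talagrand's inequality, Ref. [17], states that $W_2^2(\cdot,\gamma)\le H(\cdot|\gamma)/N^2$ for a Gaussian with density proportional to $e^{-N^2|z|^2}$. Here $W_2$ is the quadratic transport distance. Apply it conditionally on $x_e'$. This produces $G''$ with law $\gamma$, independent of $x'_e$, such that

$$\mathbb E\sum_{Y,a}\|G'_{Y,a}-G''_{Y,a}\|_2^2\le T(e)/N^2 .$$

Set $\theta''_{Y,a}=Y'+\sigma RG''_{Y,a}$. By multilinearity again, $\mathbb E\widehat w(\theta'')=\mathbb Ew(x')=\mathbb E\pi(w)$.

Each single matrix $\theta''_{Y,a}$ has the law of $\theta_{Y,a}$. Wick's formula gives $\mathbb E\,\mathrm{tr}(G^*G)^{k-1}\le(k-1)!$. With (7) it follows that $(\mathbb E\|\theta_{Y,a}\|_{2k-2}^{2k-2})^{1/(2k-2)}\le2\sqrt k\,\sigma R$.

Replace the arguments of $\widehat w(\theta)$ by those of $\widehat w(\theta'')$ one at a time. By (2) and Hölder's inequality, the total change of the mean is at most

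$$(2\sqrt k\,\sigma R)^{k-1}\,\sigma R\sum_{a\le l}\big(\mathbb E\|G'_{Y_a,a}-G''_{Y_a,a}\|_2^2\big)^{1/2}.$$

The last sum is at most $\sqrt{kT(e)}/N$. ∎

By Cauchy–Schwarz, (4) and (13),

$$\sum_\alpha|J_\alpha|\sqrt{T(e_\alpha)}\le JD\,(3^{k-1}rk\varepsilon)^{1/2}N/\sigma .$$

This factor $N$ cancels the one in (14), and (10) follows. Theorems 1 and 2 are proved.

### E. Reduction to a One-Site Problem

Consider (1), classical or quantum, with a common measure $\nu$ and with $r$-tuples allowed in place of the $M_i$. Let $K$ be a combination of terms whose coefficients have absolute sum at most $J$. Write $f_{N,D}$ for $f$. For one-site laws $\rho$ with finite moments of order $2k-2$, define

$$\mathcal E_N(\rho)=\mathcal C(\rho)+\rho^{\otimes2}(K),\qquad f_N=\inf_\rho\mathcal E_N(\rho).\tag{15}$$

By convexity, $P_*$ may be taken symmetric in the sites.

**Theorem 3.** *If $P_*$ satisfies (7), then, with $C$ depending only on $k,r,J,R$,*

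$$0\le f_N-f_{N,D}\le CD^{-1/(k+1)}.\tag{16}$$

*Moreover, there is a random one-site law $\bar\pi$, whose mean is the marginal of $P_*$, such that for every term $w$*

$$\mathbb E\,\mathcal E_N(\bar\pi)\le f_{N,D}+CD^{-1/(k+1)},\qquad|P_*(w)-\mathbb E\,\bar\pi^{\otimes D}(w)|\le CD^{-1/(k+1)}.\tag{17}$$

*Proof.* The trial law $\rho^{\otimes D}$ gives $f_{N,D}\le f_N$. Apply Theorem 2 with $\sigma=D^{1/(2k+2)}$, and put $\bar\pi=D^{-1}\sum_i\pi_i$.

The average of $Dw$ over all permutations of the sites is of type $(1,k^2/(D-1))$, so (10) applies to it. The permutation average of $\pi(w)$ differs from $\bar\pi^{\otimes D}(w)$ only because the latter allows a site to be chosen twice. Such choices form a fraction at most $k^2/D$. The mean contribution of any choice is at most $R^k$ in absolute value, by (7) and Hölder's inequality. This proves the second part of (17).

Apply that estimate to the terms of $K$, and use $\mathcal C(\bar\pi)\le\mathcal C(\pi)/D$. This gives the first part of (17), and hence (16). ∎

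If $R$ is independent of $N$ and $D$, then $f_{N,D}\to f_N$ uniformly in $N$. The two limits therefore commute, with upper or lower limits in $N$ where necessary. By (17), all correlators of degree at most $k$ are asymptotically those of a mixture of nearly optimal Hartree states.

### F. Criterion for the Free Approximation

Take the classical model (1) with $r=1$ and with Lebesgue measure on the ball $\|M\|\le R$ of the operator norm. Let $V$ be unitarily invariant, and let $K$ be built from products of traces.

The trial laws of Ref. [4], in the original variables, are those invariant under a separate conjugation of each matrix. Let $f^{\rm free}_{N,D}$ be the best bound they give. Let $f_N^{\rm free}$ be the infimum of $\mathcal E_N$ over $U(N)$-invariant $\rho$.

**Theorem 4.** *For these bounded models, uniformly in $N$,*

$$f^{\rm free}_{N,D}-f_{N,D}=f_N^{\rm free}-f_N+O(D^{-1/(k+1)}).\tag{18}$$

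*Furthermore, $f_N^{\rm free}=f_N$ if $K=K_++K'$, where $K_+$ is a positive semidefinite kernel and the coefficients of $K'$ have absolute sum $J'\le1/(4k^2R^k)$.*

*Proof.* Let $\bar K(X,Y)=\int K(X,UYU^*)\,dU$. This is the finite-$N$ form of the free partner of Ref. [4]. As observed there, $K$ and $\bar K$ have equal means in all free trial laws, and the Gibbs measure of $\bar K$ is itself such a law. So $f^{\rm free}_{N,D}$ is the exact free energy of $\bar K$.

Averaging over $U$ preserves (2), and Theorem 3 applies to $\bar K$. Let $\bar\rho$ be the unitary average of $\rho$. Then $\rho^{\otimes2}(\bar K)=\bar\rho^{\otimes2}(K)$ and $\mathcal C(\bar\rho)\le\mathcal C(\rho)$. The one-site infimum for $\bar K$ is thus $f_N^{\rm free}$, which proves (18).

Both $\rho\otimes\bar\rho$ and $\bar\rho\otimes\rho$ give $K$ the mean $\bar\rho^{\otimes2}(K)$. Consequently

$$\mathcal E_N(\rho)-\mathcal E_N(\bar\rho)=N^{-2}H(\rho|\bar\rho)+(\rho-\bar\rho)^{\otimes2}(K).\tag{19}$$

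The contribution of $K_+$ is nonnegative.

For $K'$, use the transport inequality $W_2^2\le4H/N^2$ for Haar measure on $SU(N)$ in the norm $\|\cdot\|_2$. It follows from the Ricci curvature $N/2$ of the Hilbert–Schmidt metric, cf. Ref. [18]. The laws $\rho$ and $\bar\rho$ have the same eigenvalue distribution. Applying the inequality at fixed eigenvalues gives a coupling with $\mathbb E\|X-\bar X\|_2^2\le16R^2H(\rho|\bar\rho)/N^2$. On the ball,

$$|K'(X,Y)-K'(\bar X,Y)-K'(X,\bar Y)+K'(\bar X,\bar Y)|\le\tfrac14k^2J'R^{k-2}\|X-\bar X\|_2\|Y-\bar Y\|_2 .$$

Taking two independent copies of the coupling shows that (19) is nonnegative. ∎

At large $D$, the error of the free approximation is thus exactly the free energy gained by breaking $U(N)$ in (15).

## III. EXAMPLES

### A. Models of Bounded Matrices

A unitary matrix is a pair of hermitian matrices of norm at most one. Theorem 1 therefore applies, with no further assumption, to the Eguchi–Kawai model with coupling $\beta/D$, twisted or not. The error is $O(D^{-1/5})$ for every fixed $\beta$, uniformly in $N$. It applies in the same way to bounded matrix fields on a $d$-dimensional lattice with polynomial nearest-neighbor couplings of order $1/d$. There the bound is also uniform in the volume.

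The two many-matrix models simulated in Ref. [4] have the kernels $\mathrm{tr}X^2Y^2$ and $\mathrm{tr}X^4Y^4$. Both are positive semidefinite. With any fixed norm cutoff, Theorem 4 shows that the free approximation gives their exact free energy as $D\to\infty$.

### B. A Model in Which the Limits Do Not Commute

Boundedness of the interaction alone would not suffice for Theorem 3. Let the $x_i$ be uniform on $\{0,1\}^n$, with $n$ in the role of $N^2$. Take $K(x,y)=-\beta(-1)^{x\cdot y}$ with $0<\beta\le(\ln2)/8$.

All the products $x_i\cdot x_j$, $i\neq j$, are even with probability at least $2^{-D(D-1)/2}$. So the free energy tends to $-\beta$ as $n\to\infty$ at fixed $D$.

For a one-site law, let $u$ be the total mass of its atoms heavier than $2^{-3n/4}$. Its relative entropy is at least $(un/4-1)\ln2$. The matrix $(-1)^{x\cdot y}$ has norm $2^{n/2}$, so the energy is at least $-\beta(2u+2^{-n/4})$. The infimum in (15) therefore tends to $0$, not to $-\beta$.

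### C. The O(D)-Invariant Quartic Model

The general $O(D)$-invariant single-trace action of degree four is

$$S=\frac\mu2\sum_i\mathrm{tr}M_i^2+\frac1{4D}\sum_{i,j}\big(h\,\mathrm{tr}M_i^2M_j^2+g\,\mathrm{tr}M_iM_jM_iM_j\big).\tag{20}$$

Assume strict stability, $h>|g|$. The model is classical and has no cutoff. Lebesgue measure is normalized by $\int e^{-N^2\mathrm{tr}M^2/2}dM=e^{-N^2/2}$. For $q\ge0$ and $s>0$, put

$$e_{\rm free}(q,s)=\frac\mu2(q+s)+\frac h4(q+s)^2+\frac g4(q^2+2qs)-\frac12\ln s,\tag{21}$$

$$e_{\rm Cl}(q,s)=\frac\mu2(q+s)+\frac h4(q+s)^2-\frac g4q^2-\frac12\ln s.\tag{22}$$

These describe semicircular fluctuations of variance $s$ around a background of mean square $q$. The background is scalar in (21) and consists of Clifford generators in (22).

Let $g>0$. At fixed $q+s$, the function $e_{\rm free}$ is smallest at $q=0$, where it agrees with $e_{\rm Cl}$. The function $e_{\rm Cl}$ prefers $q>0$ exactly when $g(q+s)^2$ exceeds a numerical constant. The optimal $q+s$ increases from $0$ to $\infty$ as $\mu$ decreases. So there is a single threshold $\mu_c$. Above it, $e_{\rm Cl}$ is minimized at $q=0$. Below it, the first and second order conditions give the unique minimizer

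$$gqs=1,\qquad q=\text{the larger root of }(h-g)q^2+\mu q+h/g=0.\tag{23}$$

At $\mu_c$ both points are minimizers. They have different values of $q+s$, since $1/s=\mu+h(q+s)$ at any minimizer. Hence $\min e_{\rm Cl}$ has a kink at $\mu_c$.

**Theorem 5.** *Let $h>|g|$, and let $N,D\to\infty$ in any manner. Then $f^{\rm free}_{N,D}\to\min e_{\rm free}$, and the following hold.*

*(a) If $g\le0$ or $\mu\ge0$, then $f_{N,D}\to\min e_{\rm free}$.*

*(b) If $g>0$ and $\mu<\mu_c$, then $\limsup f_{N,D}\le\min e_{\rm Cl}<\min e_{\rm free}$.*

*(c) There are absolute constants $\eta_0,y_0>0$ with the following property. Let $g>0$, and let either $g>(1-\eta_0)h$ or $\mu<-y_0h/\sqrt g$. Then $f_{N,D}\to\min e_{\rm Cl}$. If also $\mu<\mu_c$, then $P_*(\mathrm{tr}M_1M_2M_1M_2)\to-q^2$, with $q$ as in (23).*

For $(1-\eta_0)h<g<h$ this gives the free energy at every $\mu$, with a first order transition at $\mu_c$. The proof has three steps.

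**Reduction to covariances.** Regard the complex matrices as a Hilbert space with norm $\|\cdot\|_2$. Let $\langle O\rangle$ be $N^{-2}$ times the trace of an operator $O$ on this space. Let $Z_L$ and $Z_R$ denote left and right multiplication, so that $\langle Z_LZ'_R\rangle=\mathrm{tr}Z\,\mathrm{tr}Z'$. Put $\widehat Z=(Z_L+Z_R)/2$.

For a random hermitian matrix $X$, define

$$\Sigma(Z)=N^2\,\mathbb E[X\,\mathrm{tr}XZ],\qquad A=\mathbb EX^2,\qquad\Phi=\mathbb EX_LX_R .$$

Both $A$ and $\Phi$ are linear in $\Sigma$. For independent $X$ and $X'$,

$$\mathrm{tr}ZA=\langle\Sigma\widehat Z\rangle,\quad\mathbb E\,\mathrm{tr}XX'XX'=\langle\Sigma\Phi'\rangle=\langle\Sigma'\Phi\rangle,\quad\langle\Phi^2\rangle=\frac{\langle\Sigma^2\rangle}{N^2},\quad\pm\Phi\le\widehat A.\tag{24}$$

The last relation comes from $(X_L\mp X_R)^2\ge0$. It implies $|\langle\Sigma\Phi\rangle|\le\mathrm{tr}A^2$.

Appendix A proves (7) with $k=4$, uniformly in $N$ and $D$. Theorem 3 then applies, with the terms $i=j$ included in $V$. Up to an error of at most $h\rho(\mathrm{tr}X^4)/D$, the energy in (15) depends only on $\Sigma$. At fixed $\Sigma$, the centered Gaussian has the largest entropy. This leads to

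$$\mathcal E(\Sigma)=\frac\mu2\mathrm{tr}A+\frac h4\mathrm{tr}A^2+\frac g4\langle\Sigma\Phi\rangle-\frac12\langle\ln\Sigma\rangle,\qquad f_{N,D}=\min_\Sigma\mathcal E+O(D^{-1/5}).\tag{25}$$

To justify (25), the error just mentioned must be $O(1/D)$ for $\bar\pi$ and for the minimizing Gaussian. For $\bar\pi$ this holds in the mean, by (7). For the Gaussian, $\mathbb E\,\mathrm{tr}X^4\le3\,\mathrm{tr}A^2$. This is bounded uniformly in $N$, because $h>|g|$ and $\langle\ln\Sigma\rangle\le\ln\mathrm{tr}A$.

**Trial states.** Let $X_0$ be a GUE matrix with $\mathbb E\,\mathrm{tr}X_0^2=1$, and let the $\zeta_a$ be independent standard normal variables. The invariant law of $X=\sqrt s\,X_0+\sqrt q\,\zeta_1$ gives $\limsup f^{\rm free}_{N,D}\le\min e_{\rm free}$.

Next take traceless anticommuting hermitian matrices $\gamma_1,\dots,\gamma_n$ whose squares all equal one projection of rank $2^n\lfloor N/2^n\rfloor$. Put

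$$X=\sqrt s\,X_0+\sqrt{q/n}\,\sum_a\zeta_a\gamma_a .$$

Then $\Sigma\ge s$. As $N\to\infty$, one has $\|A-(q+s)\|_2\to0$ and $\langle\Sigma\Phi\rangle\to-q^2(1-2/n)$. Letting $n\to\infty$ gives $\limsup f_{N,D}\le\min e_{\rm Cl}$, and with it (b).

For $g>0$, free trial laws can do no better than $\min e_{\rm free}$. Indeed, for traceless $X$ and $Y$ the Haar average of $\mathrm{tr}(XUYU^*)^2$ is $-\mathrm{tr}X^2\,\mathrm{tr}Y^2/(N^2-1)$, and scalar parts add nonnegative terms. Let $s$ be the mean of $D^{-1}\sum_i\mathrm{tr}M_i^2$ in a free trial law. The bound given by that law is then at least

$$\frac\mu2s+\frac14\Big(h-\frac g{N^2-1}\Big)s^2-\frac12\ln s .$$

For $g\le0$, the convergence of $f^{\rm free}_{N,D}$ will follow from (a).

**Lower bound.** Split the minimizing $\Sigma$ into $\Sigma_0=\min(\Sigma,\sqrt N)$ and a condensate $\Sigma_1=\Sigma-\Sigma_0$. By (24) and Cauchy–Schwarz,

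$$|\langle\Sigma_0\Phi_0\rangle|\le\langle\Sigma_0^2\rangle/N\le\langle\Sigma\rangle/\sqrt N .$$

This suppression of crossings at small covariance is the mechanism of Ref. [19]. Also $\langle\ln\Sigma\rangle-\langle\ln\Sigma_0\rangle\le\langle\Sigma\rangle/\sqrt N$.

From now on, $A$ and $\Phi$ belong to $\Sigma_1$. For hermitian $\kappa,Z$ and for $O>0$,

$$\frac\mu2\mathrm{tr}Z+\frac h4\mathrm{tr}Z^2\ge\frac12\mathrm{tr}\,\kappa Z-\frac{\mathrm{tr}(\kappa-\mu)^2}{4h},\qquad\langle\Sigma_0O\rangle-\langle\ln\Sigma_0\rangle\ge1+\langle\ln O\rangle .$$

Use these with $Z=A_0+A$ and $O=\widehat\kappa+g\Phi$. Whenever this $O$ is positive,

$$\min\mathcal E\ge\frac12\mathrm{tr}\,\kappa A-\frac{\mathrm{tr}(\kappa-\mu)^2}{4h}+\frac g4\langle\Sigma_1\Phi\rangle+\frac12+\frac12\langle\ln(\widehat\kappa+g\Phi)\rangle-\frac C{\sqrt N},\tag{26}$$

with $C$ independent of $\kappa$.

Let $g\le0$, and put $q=\mathrm{tr}A$. Let $s$ minimize $e_{\rm free}(q,\cdot)$, so that $1/s=\mu+h(q+s)+gq$. Choose $\kappa=1/s-gA$. By (24), $\widehat\kappa+g\Phi\ge1/s$ and $g\langle\Sigma_1\Phi\rangle\ge g\,\mathrm{tr}A^2$. After these substitutions, (26) contains the trace of a quadratic polynomial in $A$ with leading coefficient $|g|(1-|g|/h)/4\ge0$. Jensen's inequality allows $A$ to be replaced by $q$. The result is $e_{\rm free}(q,s)-C/\sqrt N$, which proves (a) for $g\le0$.

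Let $g>0$, and rescale the matrices so that $g=1$. Let $m,m'$ be independent centered Gaussian matrices with covariance $\Sigma_1$. Define

$$\ell=\tfrac12\mathbb E\|mm'+m'm\|_2^2=\mathrm{tr}A^2+\langle\Sigma_1\Phi\rangle,\qquad p(z)=\frac{z^2}4-\frac{(z-\mu)^2}{4h}+\frac12+\frac12\ln z .$$

Choose $\kappa=A+\lambda(A)$ for a positive function $\lambda$. Concavity of the logarithm gives $\langle\ln\widehat\kappa\rangle\ge\mathrm{tr}\ln\kappa$. With $\Gamma=\langle\ln\widehat\kappa\rangle-\langle\ln(\widehat\kappa+\Phi)\rangle$, Eq. (26) becomes

$$\min\mathcal E\ge\mathrm{tr}\Big[p\big(A+\lambda(A)\big)-\frac{\lambda(A)^2}4\Big]+\frac\ell4-\frac\Gamma2-\frac C{\sqrt N}.\tag{27}$$

Here $\ell/4$ is the energy lost when the condensate fails to anticommute, and $\Gamma/2$ is what the fluctuations can gain in return. Appendix B chooses $\lambda$ so that (27) gives the lower bounds in (a) and (c).

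Finally, $f_{N,D}$ is concave in $g$ and converges on the open set of couplings in (c). For $\mu<\mu_c$ the limit has $g$-derivative $-q^2/4$, so the derivatives converge to this value. They equal $\frac14P_*(\mathrm{tr}M_1M_2M_1M_2)+O(1/D)$. This completes the proof. ∎

The linear changes of variables used in Ref. [4] cannot reproduce this negative correlator. Let $M_i=\sum_{l\ge0}c_{il}B_l$, where $B_0=1$ and the other $B_l$ are free, centered and of variance one. With $z=c^Tc$, and with $l,l'\ge1$,

$$\sum_{i,j}\mathrm{tr}M_iM_jM_iM_j=z_{00}^2+2z_{00}\sum_lz_{ll}+\sum_l\mathrm{tr}(2z_{0l}B_l+z_{ll}B_l^2)^2+2\sum_{l\ne l'}z_{ll'}^2\ge0 .$$

## IV. SUMMARY

Consider a polynomial matrix model with many partners per site and bounded single-matrix moments. Independent matrices give its free energy, or its ground state energy, with an error which is small uniformly in $N$. For identical pair couplings, the problem reduces to a single site. Free random variables correspond to the $U(N)$-invariant states of that site, and Theorem 4 identifies their error as the gain from breaking this symmetry. In the quartic model both outcomes occur, and the symmetry is broken by an anticommuting condensate.

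Several points are not settled here.

- The exponent $1/(k+1)$ is not claimed to be optimal.
- The existence of $\lim_Nf_N$ is not asserted for general interactions.
- For $0<g\le(1-\eta_0)h$ and $-y_0h/\sqrt g\le\mu<0$, the value $\min e_{\rm Cl}$ is established only as an upper bound.
- Models with flat directions require a separate proof of (7). These include the commutator model $g=-h$ and the two models of Ref. [4] without cutoff.

## APPENDIX A: MOMENT BOUND FOR THE QUARTIC MODEL

In this appendix, $A=D^{-1}\sum_iM_i^2$ and $\Phi=D^{-1}\sum_i(M_i)_L(M_i)_R$. The gradient of (20) is $\nabla_iS=(\mu+h\widehat A+g\Phi)M_i$. For the vector field $v_i=\widehat AM_i$,

$$\frac1D\sum_i\mathrm{tr}(v_i\nabla_iS)=\mu\,\mathrm{tr}A^2+\frac h2(\mathrm{tr}A^3+u)+gu',$$

where $u=\mathrm{tr}A\Phi(A)$ and $u'=D^{-2}\sum_{i,j}\mathrm{Re}\,\mathrm{tr}AM_iM_jM_iM_j$.

The map $\Phi$ preserves positive matrices and satisfies $\Phi\le\widehat A$. Hence $0\le u\le\mathrm{tr}A^3$. Cauchy–Schwarz, applied to $A^{1/2}M_iM_j$ and $M_iM_jA^{1/2}$, gives $|u'|\le u$. Moreover,

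$$N^{-2}\,\mathrm{div}_iv_i=\mathrm{tr}A+D^{-1}\big(\mathrm{tr}M_i^2+(\mathrm{tr}M_i)^2\big).$$

Integration by parts therefore yields

$$\min(h/2,\,h-|g|)\,P_*(\mathrm{tr}A^3)\le|\mu|\,P_*(\mathrm{tr}A^2)+2P_*(\mathrm{tr}A).$$

By Hölder's inequality, $P_*(\mathrm{tr}A^3)$ is bounded independently of $N$ and $D$.

Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^D$. By $O(D)$ invariance, $\sum_j\zeta_jM_j$ has the law of $|\zeta|M_1$. The noncommutative Khintchine inequality, Ref. [20], states that

$$\mathbb E_\zeta\,\mathrm{tr}\Big(\sum_j\zeta_jM_j\Big)^6\le15\,\mathrm{tr}\Big(\sum_jM_j^2\Big)^3 .$$

Since $\mathbb E|\zeta|^6\ge D^3$, it follows that $P_*(\mathrm{tr}M_1^6)\le15P_*(\mathrm{tr}A^3)$. This is (7).

## APPENDIX B: OPTIMALITY OF THE CLIFFORD CONDENSATE

The notation is that of (27).

**Moments of $\Phi$.** The first step is to show that

$$\langle\Phi^2\rangle\le\ell/2,\qquad\langle\Phi^4\rangle\le81\ell^2/4.\tag{B1}$$

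The first bound follows from $\langle\Phi^2\rangle=\mathbb E(\mathrm{tr}\,mm')^2=\frac14\mathbb E(\mathrm{tr}\{m,m'\})^2$.

For the second, take independent copies $m_a$ of $m$. Then $\phi:=\langle\Phi^4\rangle=\mathbb E|\mathrm{tr}\,m_1m_2m_3m_4|^2$. The second moment operator of the random vector $m_3m_4$ has squared Hilbert–Schmidt norm $\phi$. Hence $\mathbb E|\mathrm{tr}\,Zm_3m_4|^2\le\phi^{1/2}\|Z\|_2^2$ for fixed $Z$. Apply this to each term of the identity

$$2\,\mathrm{tr}\,m_1m_2m_3m_4=\mathrm{tr}\{m_1,m_2\}m_3m_4-\mathrm{tr}\{m_1,m_3\}m_4m_2+\mathrm{tr}\{m_1,m_4\}m_2m_3 .$$

The result is $2\phi^{1/2}\le3(2\ell)^{1/2}\phi^{1/4}$, which gives (B1).

**The determinant.** Put $O_t=\widehat\kappa+t\Phi$ and $u(t)=\langle\ln O_t\rangle$, so that $\Gamma=u(0)-u(1)$. By (24), $O_t\ge b_t$, where $b_t=\inf_{a\ge0}[\lambda(a)+(1-t)a]$. Therefore

$$|u^{(n)}(t)|\le(n-1)!\,b_t^{-n}\langle|\Phi|^n\rangle,\qquad u'(0)=\int_0^\infty\mathbb E(\mathrm{tr}\,me^{-v\kappa/2})^2\,dv\ge0 .\tag{B2}$$

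**Lemma 4.** *There are absolute constants $a_0\ge2$ and $0<\ell_0\le0.2$ with the following property. Let $\ell>0$ and $\delta=\min(\ell,\ell_0)$. Let $\lambda(a)=c\ge0.9$ for $a\le a_0$, and $\lambda(a)=\delta$ for $a>a_0$. Then $\ell/4-\Gamma/2\ge\delta^2/4$.*

*Proof.* It suffices to show that $\Gamma\le0.4\,\ell$. Here $b_t\ge\min(0.9,\ \delta+(1-t)a_0)$, so

$$\int_0^1(1-t)^{n-1}b_t^{-n}\,dt\le\frac1{n\,(0.9)^n}+a_0^{-n}\ln(1+a_0/\delta).$$

If $\delta=\ell$, use Taylor's formula with remainder of order four. By (B1), (B2) and $\langle|\Phi|^3\rangle^2\le\langle\Phi^2\rangle\langle\Phi^4\rangle$,

$$\Gamma\le0.31\,\ell+C\ell^{3/2}+C\ell^2\big(1+\ln(1+1/\ell)\big),$$

with $C$ independent of $a_0\ge2$. Fix $\ell_0\le 0.2$ so that this is at most $0.4\,\ell$ for $\ell\le\ell_0$.

If $\ell>\ell_0$, the remainder of order two gives

$$\Gamma\le\ell\,\big[0.31+\tfrac12a_0^{-2}\ln(1+a_0/\ell_0)\big].$$

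Fix $a_0$ so large that the bracket is at most $0.4$. ∎

**Choice of $\lambda$.** Put $\eta=1-1/h\in(0,1)$, $y=-\mu/h$ and $e_*=\min e_{\rm Cl}$. Then

$$p(z)=\text{const}+\frac\eta4z^2-\frac y2z+\frac12\ln z .$$

Let $z_0$ be the positive root of $(1-\eta)z^2+yz=1$. Substitution shows that

$$p(z_0)-z_0^2/4=e_{\rm Cl}(0,1/z_0)=\min e_{\rm free}\ge e_* .$$

It also shows that $p(z)=e_{\rm Cl}(z,1/z)$ at every critical point of $p$. Since $p(z)\to\infty$ as $z\to\infty$, it follows that

$$p\ge e_*\quad\text{on }[z_0,\infty).\tag{B3}$$

If $\ell=0$, then $\Sigma_1=0$ by (B1) and (24), and $\lambda=z_0$ gives the required bound. Assume from now on that $\ell>0$.

Suppose that $\mu\ge0$. Then $z_0\ge1$ and $p$ is increasing. Take $\lambda\equiv z_0$. Taylor's formula and (B2) give $\Gamma\le\langle\Phi^2\rangle/2\le\ell/4$. So the right side of (27) is at least $\min e_{\rm free}-C/\sqrt N$. This finishes (a), and also (c) for $\mu\ge0$.

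Now let $y>0$, and put $y_1=\min(0.1,\ 1/(a_0+2))$. Fix $y_0\ge2a_0+2$ so that

$$\frac{y_1}4(z-2a_0-2)-\frac12\ln z\ge\frac14\qquad\text{for all }z\ge y_0,$$

and put $\eta_0=y_1/y_0$. In the rescaled variables, the hypothesis of (c) is that $\eta<\eta_0$ or $y>y_0$. In either case $z_0\le2\le a_0$.

Take $\lambda$ as in Lemma 4. For $a>a_0$, Eq. (B3) gives $p(a+\delta)-\delta^2/4\ge e_*-\delta^2/4$. Lemma 4 compensates this loss in (27). It remains to find $c\ge0.9$ such that

$$p(a+c)-c^2/4\ge e_*\qquad\text{for }0\le a\le a_0.\tag{B4}$$

If $y\le y_1$, then $z_0\ge0.9$ and $p$ is increasing on $(0,a_0+2]$. So $c=z_0$ satisfies (B4).

If $y>y_1$, then $z_1=y/\eta$ is at least $y_0$ under either hypothesis. For $1\le z\le a_0+1$,

$$p(z)-p(z_1)\ge\frac y4(z_1-2a_0-2)-\frac12\ln z_1\ge\frac14 .$$

By (B3), $p(z_1)\ge e_*$. So $c=1$ satisfies (B4).

In all cases (27) gives $\min\mathcal E\ge e_*-C/\sqrt N$. This is the lower bound in Theorem 5(c).
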